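\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{hyperref}
\hypersetup{colorlinks=true}
\usepackage[nameinlink]{cleveref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Unbalanced Bandwidth Matrices: Ideal Consistency Need Not Be Attainable in Dimension Three and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Unbalanced Bandwidth Matrices}
\institute{}
\maketitle

\begin{abstract}
A kernel density estimator may use a different bandwidth matrix at every point. An oracle that knows the density can choose these matrices optimally, and we ask how much of its accuracy can be reached from $n$ samples. We consider densities on $[0,1]^d$, $d\geqslant3$, bounded by $2$, under integrated squared error. In the oracle's \emph{ideal risk}, the bias is measured by the oscillation of the density on the smoothing ellipsoid. There are two main results.
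\begin{enumerate}[(a)]
\item Let $s=\lceil d/2\rceil$. On the class of densities whose ideal risk at sample size $n$ is at most $C\exp(-(\log n/\log\log n)^{1-1/s})$, every estimator has worst-case risk \emph{bounded away from zero}. For small $\alpha$, an ideal rate $n^{-\alpha}$ guarantees no rate better than $n^{-O(\alpha^s\log^{s-1}(1/\alpha))}$. A vanishing ideal risk always permits uniformly consistent estimation if and only if the oracle is confined to bounded condition numbers.
\item With unrestricted condition numbers, the smallest worst-case ratio of actual to ideal risk is $n^{1/3}$ for $d=3$. For $d\geqslant4$ it lies between $n^{1/2-1/(2d-2)}$ and $n^{1/2-1/(4d+2)}$. These bounds hold up to logarithmic factors.
\end{enumerate}
The first result comes from a quantitative Nikodym-type construction: thin boxes fill a fixed share of the cube, and yet the prolongation of each box misses all the others.
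\end{abstract}

\section{Introduction}

\subsection{Kernel Estimation with Local Bandwidth Matrices}

\paragraph{Local bandwidths}
Let $X_1,\ldots,X_n$ be iid samples from a density $f$ on $\R^d$. For a kernel $K$ and an invertible $d\times d$ matrix $h$, the kernel estimator is
\begin{align}\label{eq:kde}
\hat f_h(\x)=\frac{1}{n|h|}\sum_{i=1}^nK\big(h^{-1}(\x-X_i)\big),
\end{align}
where $|h|$ is the absolute value of the determinant. As in Terrell and Scott~\cite{TS}, we let $h$ depend on $\x$. Suppose that $K$ is bounded, has unit mass, and vanishes outside the open unit ball $B$. Then
\begin{align}\label{eq:mse}
\E\big(\hat f_h(\x)-f(\x)\big)^2\leqslant\|K\|_1^2\,\osc(f;\x+hB)^2+\frac{\|f\|_\infty\|K\|_2^2}{n|h|},
\end{align}
where $\osc(f;A)=\sup_Af-\inf_Af$. So a good bandwidth is a large ellipsoid around $\x$, of any shape, on which $f$ varies little.

\paragraph{Ideal accuracy}
Let $\mathcal F$ be the class of Borel densities that are bounded by $2$ and vanish outside $Q=[0,1]^d$. For $1\leqslant\kappa\leqslant\infty$, let $\mathcal H_\kappa$ consist of the matrices with $\|h\|\leqslant1$ and condition number $\|h\|\|h^{-1}\|\leqslant\kappa$. For positive definite $h$, the condition number is the ratio of the extreme eigenvalues. We define the \emph{ideal risk} by
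\begin{align}\label{eq:ideal}
R_{n,\kappa}(f)=\int_{[-1,2]^d}r(\x)\,\mathrm d\x,\qquad
r(\x)=\inf_{h\in\mathcal H_\kappa}\Big\{\osc(f;\x+hB)^2+\frac1{n|h|}\Big\}.
\end{align}
The infimum may be taken over a countable dense set of matrices, so $r$ is Borel and a near-optimal $h$ can be chosen measurably. We have $1/n\leqslant r\leqslant5$, and $r=1/n$ outside $[-1,2]^d$. By \Cref{eq:mse}, an oracle that knows $f$ can make the mean integrated squared error of \eqref{eq:kde} at most $C_KR_{n,\kappa}(f)$. This holds for every kernel as above, whatever its order.

\paragraph{Attainable accuracy}
We compare the oracle with arbitrary estimators $\hat f$, not necessarily of kernel type, by means of
\begin{align*}
\mathcal M_{n,\kappa}(\varrho)&=\inf_{\hat f}\ \sup\big\{\E\|\hat f-f\|_2^2:\ f\in\mathcal F,\ R_{n,\kappa}(f)\leqslant\varrho\big\},\\
\Lambda_d(n)&=\inf_{\hat f}\ \sup_{f\in\mathcal F}\ \E\|\hat f-f\|_2^2\,/\,R_{n,\infty}(f).
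\end{align*}
The first is the error that can be guaranteed when the oracle's error is known to be at most $\varrho$; it is zero if the class is empty. The second is the price of not knowing the bandwidths.

Throughout, $n\geqslant3$ and $L=\log n$. The letters $c,C$, and the constants in $O(\cdot)$ and $\asymp$, are positive and depend only on $d$.

\subsection{Contribution of this paper}

Our starting point is the work of Skorski~\cite{Sk}, who showed that a kernel with tails can have unbounded bias when the eigenvalues of $h$ shrink at different rates. He works under the balance condition $\|h\|^d/|h|=O(1)$, which amounts to a bounded condition number, and notes that faster kernel decay allows more imbalance. For compactly supported kernels, \Cref{eq:mse} needs no balance at all. This raises the question whether the accuracy promised by such bias bounds can be realized without knowing $f$. The closest earlier results are the following.
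\begin{itemize}
\item Comparison with a spatially adaptive oracle goes back to Donoho and Johnstone~\cite{DJ}. A \emph{scalar} local bandwidth can be selected at a logarithmic cost, by the method of Lepski, Mammen and Spokoiny~\cite{LMS}.
\item Windows \emph{parallel to the axes} are treated in~\cite{Do,KLP,Le}, with optimal or nearly optimal rates on anisotropic smoothness classes. One unknown \emph{global} change of coordinates is handled in~\cite{ADD}.
\item Goldenshluger and Lepski~\cite{GL} select pointwise among \emph{rotated} anisotropic kernels. Their bound involves an integrated bias, which includes the bias of the same kernel at other points. It therefore does not compete with an oracle whose orientation changes freely.
\end{itemize}

We show that in dimension $d\geqslant3$ even the uniform consistency of this oracle is out of reach, and that no fixed power of its risk is attainable (\Cref{thm:main}). The balance condition of~\cite{Sk} turns out to be necessary and sufficient for the transfer of consistency (\Cref{cor:balance}), for a reason unrelated to kernel tails. We then find the exponent of $\Lambda_3$, and show that the exponent of $\Lambda_d$ is $\frac12-\Theta(1/d)$ (\Cref{thm:price}).

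The geometry behind \Cref{thm:main} is a finite form of Nikodym's set~\cite{Ni}; repeated cutting into thin triangles is classical there~\cite{Gu}. Lines that pass through one point of a configuration and avoid the rest are studied in the minimal distance problem~\cite{CPZ,HPVZ,LZ}, and Logunov and Zakharov~\cite{LZ} build such configurations by a self-affine iteration. Here the lines must avoid whole boxes of substantial total volume, and two families of lines must also avoid each other.

The results have the following limits. The lower bounds are minimax bounds, so the hard densities depend on $n$. The upper bounds are relative to \eqref{eq:ideal}, and not to the smaller benchmark with a Taylor remainder in place of the oscillation. We do not know whether the rates in \Cref{thm:main} are optimal, nor the exact exponent of $\Lambda_d$ for $d\geqslant4$.

\section{Results}

\subsection{Ideal accuracy and the balance of eigenvalues}

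\begin{theorem}[Lower bound in terms of the ideal risk]\label{thm:main}
Let $d\geqslant3$, $s=\lceil d/2\rceil$ and $\ell=\log\min\{n,\kappa\}$. There is $\alpha_0>0$, depending only on $d$, such that whenever $1/\ell\leqslant\alpha\leqslant\alpha_0$,
\begin{align*}
\mathcal M_{n,\kappa}\big(Ce^{-\alpha\ell}\big)\geqslant c\exp\big(-C\alpha^s\log^{s-1}(1/\alpha)\cdot\ell\big).
\end{align*}
\end{theorem}

\begin{corollary}[Neither consistency nor a power of the rate]\label{cor:incons}
Let $d\geqslant3$.
\begin{enumerate}[(a)]
\item For all large $\ell$ we have $\mathcal M_{n,\kappa}\big(C\exp(-(\ell/\log\ell)^{1-1/s})\big)\geqslant c$.
\item There is no $\varepsilon>0$ for which some estimator satisfies $\E\|\hat f-f\|_2^2\leqslant n^{o(1)}R_{n,\infty}(f)^\varepsilon$ uniformly over $\mathcal F$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $\alpha=(\ell\log^{s-1}\ell)^{-1/s}$. For (b), take $\kappa=\infty$ and fix $\alpha$ with $C\alpha^{s-1}\log^{s-1}(1/\alpha)<\varepsilon/2$, which is possible because $s\geqslant2$. \qed
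\end{proof}

\begin{corollary}[Balance is necessary and sufficient]\label{cor:balance}
Let $d\geqslant3$ and $\kappa_n\in[1,\infty]$. Then $\mathcal M_{n,\kappa_n}(\varrho_n)\to0$ for every sequence $\varrho_n\to0$ if and only if $\limsup\kappa_n<\infty$.
\end{corollary}
\begin{proof}
If $\kappa_n\to\infty$ along a subsequence, apply \Cref{cor:incons}(a) along it. Conversely, let $\kappa<\infty$ and $R_{n,\kappa}(f)\leqslant\varrho$. Outside a subset of $Q$ of volume at most $\sqrt\varrho$ we have $r<\sqrt\varrho$. At such a point some $h\in\mathcal H_\kappa$ has $\osc^2\leqslant\sqrt\varrho$ and $|h|\geqslant1/(n\sqrt\varrho)$. Then $hB\supset bB$, where $b^d=\kappa^{1-d}/(n\sqrt\varrho)$. Hence the uniform kernel with scalar bandwidth $b$ has risk at most $C\kappa^{d-1}\sqrt\varrho$ on $Q$. \qed
\end{proof}

\begin{remark}[Only the shape has to vary]
Shrinking the ellipsoids in the last proof shows that the oracle reaches risk $O(\sqrt\varrho)$ with the \emph{same} determinant at all points. So \Cref{thm:main} holds for such oracles too, with other constants.
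\end{remark}

Our hard densities are built from \emph{patterns}, that is, Borel functions $\sigma:(0,1)^d\to\{\pm1\}$. For a set $A$ in any Euclidean space put
\[
v_A(\x)=\sup\{|h|:\ \|h\|\leqslant1,\ \x+hB\subset A\},
\]
with $\sup\emptyset=0$. Let $v_\sigma(\x)=v_A(\x)$ for $A=\{\sigma=\sigma(\x)\}$. Given $T\geqslant2$, the \emph{cost} of a region is the integral of $\min\{1,1/(Tv_\sigma)\}$ over it. The cost of $\sigma$ is the cost of the whole cube.

We will use the elementary bound
\begin{align}\label{eq:box}
\int_{[0,1]^j}\min\Big\{1,\frac1{t\,u_1\cdots u_j}\Big\}\,\mathrm du\leqslant C\,\frac{\log^j(2+t)}t,\qquad t>0,\ 1\leqslant j\leqslant d.
\end{align}
For a simplex $S\subset[0,1]^j$ we have $v_S\geqslant c\vol(S)u_1\cdots u_j$, where the $u_i$ are the barycentric coordinates other than the largest one. Therefore
\begin{align}\label{eq:simplex}
\int_S\min\Big\{1,\frac1{t\,v_S}\Big\}\leqslant C\,\frac{\log^j(2+t)}t .
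\end{align}
In particular, an open simplex on which $\sigma$ is constant costs at most $CT^{-1}\log^dT$, whatever its shape.

\begin{lemma}[From patterns to densities]\label{lem:assouad}
Let $2\leqslant T\leqslant\min\{n,\kappa\}$. Fix finitely many disjoint Borel \emph{cells} in $(0,1)^d$, each of volume at most $1/T$, and of total volume $\theta$. Suppose that for every assignment $\omega$ of signs to the cells there is a pattern $\sigma_\omega$ of cost at most $\phi$. Suppose also that, up to null sets, $\sigma_\omega$ equals the assigned sign on each cell and does not depend on $\omega$ elsewhere. Then
\[
\mathcal M_{n,\kappa}\big(C\phi+CT^{-1}\log^dT\big)\geqslant c\,\theta .
\]
\end{lemma}
\begin{proof}
Let $m=2\lceil(n/T)^{1/d}\rceil$, so that $n\leqslant m^dT\leqslant4^dn$. Divide $[-1,2]^d$ into cubes of side $1/m$ and pair off those in $Q$. Each pair gets its own $\omega$. Let $f$ be a rescaled copy of $1+\frac12\sigma_\omega$ on the first cube of the pair, and of $1-\frac12\sigma_\omega$ on the second. Put $f=0$ elsewhere. Then $f\in\mathcal F$.

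Where $v_\sigma>1/T$, choose $h$ in the definition of $v_\sigma$ with $|h|\geqslant\max\{v_\sigma/2,1/T\}$. Its condition number is at most $1/|h|\leqslant\kappa$. The bandwidth $h/m$ shows that $r\leqslant C/(Tv_\sigma)$ at the rescaled point. At all other points we use $r\leqslant5$. The cubes outside $Q$ are treated as constant patterns. Thus $R_{n,\kappa}(f)\leqslant C\phi+CT^{-1}\log^dT$.

Flipping one sign changes $f$ by $\pm1$ on a set $Z$ of volume at most $2/n$. These sets are disjoint and have total volume $\theta$. Since $\frac12\leqslant f\leqslant\frac32$ almost everywhere on $Q$, the laws of the sample before and after a flip have Kullback--Leibler divergence at most a constant $C'$. By Assouad's lemma~\cite[Ch.~2]{Ts}, the risk of any estimator, averaged over all signs, is at least $\frac18e^{-C'}\sum\vol(Z)$. \qed
\end{proof}

The next lemma is the geometric core. A \emph{sheared box} in $\R\times\R^p$, of length $\lambda$ and side $\delta$, is a set
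\[
P=\{(x,z):\ x\in I_P,\ z-a_P(x)\in(0,\delta)^p\},
\]
where $I_P$ is an open interval of length $\lambda$ and $a_P:\R\to\R^p$ is affine. Its \emph{prolongation} is obtained by replacing $I_P$ with $(0,1)$.

\begin{lemma}[Boxes with free prolongations]\label{lem:nikodym}
Let $p=d-2\geqslant1$. For all integers $k\geqslant k_0(d)$ and $M\geqslant1$ there is a family of sheared boxes, with common length $\lambda$ and side $\delta$, such that
\begin{enumerate}[(i)]
\item $I_P\subset(\frac13,\frac23)$, and each prolongation lies in $(0,1)^{p+1}$ and meets no other box;
\item $\lambda\leqslant e^{-M/k}$ and $\lambda\delta^p\geqslant k^{-CM}$;
\item the boxes have total volume at least $c\exp(-CMk^{-s})$.
\end{enumerate}
\end{lemma}
\begin{proof}
We repeatedly cut a body into pointed pieces and remove their tips. Each round shortens the pieces by a fraction $1/k$, but loses only a fraction $O(k^{-s})$ of the volume. Put $\eta=k^{-s}$, $\gamma=\eta^2/8$ and $m=2/\gamma$, which is an integer.

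\emph{Trapezoids and halos.} A \emph{trapezoid} over an interval $I$ is a planar set $\{x\in I,\ a(x)<z<a(x)+w(x)\}$, where $a,w$ are affine and $w\geqslant\eta H>0$ on $I$. Here $H=\sup_Iw$ is its \emph{height}. Its \emph{lines} are the graphs over $\R$ of $a+tw$, $0\leqslant t\leqslant1$. Its \emph{halo} is the set of points $(x,z)$ whose vertical distance from one of these lines is at most $\gamma H\mu_I(x)$, where
\[
\mu_I(x)=1+\dist(x,I)/|I| .
\]
If $I'\subset I$ and $|I'|\geqslant|I|/2$, then $\mu_{I'}\leqslant2\mu_I$.

\emph{Cutting one trapezoid.} Rescale so that $I=(0,1)$. Write
\[
w(x)-\eta^2H=w_0(1-x)+w_1x,\qquad w_0,w_1\in[\eta H/2,H].
\]
The lines $a+(i/m)w$ cut the trapezoid into $m$ strips. Fill each strip from the bottom with a triangle of vertical width $w_0(1-x)/m$, a gap of width $\eta^2H/(2m)$, a triangle of width $w_1x/m$, and a second such gap. The triangles cover at least a fraction $1-\eta$ of every vertical section.

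Restrict one of the triangles to an interval $I'\subset(\eta,1-\eta)$ with $|I'|\geqslant\frac12$. The result is a trapezoid with height in $[\eta H/(4m),H/m]$. Its halo has two properties.
\begin{enumerate}[(a)]
\item It misses all the other triangles. Indeed, over $I$ the new lines stay in the closure of their own triangle, and the margin is at most $2\gamma H/m$, which is half of a gap.
\item It lies in the old halo. Indeed, a new line differs from the bottom line of its strip by an affine function with values in $[0,H/m]$ on $I$, hence by at most $(H/m)\mu_I$ everywhere. Adding the new margin gives at most $(1+2\gamma)(H/m)\mu_I\leqslant\gamma H\mu_I$.
\end{enumerate}

\emph{The iteration.} A \emph{body} is given by $p$ trapezoids over a common interval. It consists of the points $(x,z)$ such that $(x,z_l)$ lies in the $l$-th trapezoid for every $l$. Its halo is formed from the $p$ planar halos in the same way. We start with the body $(\frac13,\frac23)\times(\frac14,\frac34)^p$, whose halo over $0<x<1$ lies in the open unit cube.

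To form the children of a body, cut each of its trapezoids as above and choose one triangle in each coordinate, in all possible ways. At least $\lceil p/2\rceil=s-1$ of the chosen triangles have their tips at the same end of the interval. Remove a fraction $1/k$ of the interval at that end, and a fraction $\eta$ at the other end. What remains is a child.

Before this trimming, the cross-section of the piece is proportional to $x^i(1-x)^{p-i}$ with $i\geqslant s-1$, up to a reflection of $I=(0,1)$. So the trimming removes a fraction $O(k^{-s})$ of its volume. Together the children keep at least a fraction $1-Ck^{-s}$ of the parent.

Two siblings use different triangles in some coordinate, so by (a) the halo of one misses the other. By (b) and induction, the halo of every body misses all other bodies of its generation, and lies in the initial halo. The bodies of generation $M$ have length $\frac13(1-1/k-\eta)^M$, heights at least $H_*=\frac12(\eta/(4m))^M$, and total volume at least $c\exp(-CMk^{-s})$.

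\emph{Passing to boxes.} Let $\delta=\gamma H_*$. For each trapezoid of generation $M$ take $q=\lfloor H/(3\delta)\rfloor$ and the strips
\[
0<z-a(x)-(i/q)w(x)<\delta,\qquad i=0,\ldots,q-1 .
\]
They lie in its halo for all $x$. On the middle third of the interval we have $w\geqslant H/3$. There the strips are disjoint, lie in the trapezoid, and have total width $q\delta\geqslant H/6$. Choosing one strip in each coordinate and restricting to the middle third gives disjoint sheared boxes, which fill at least a fraction $6^{-p}/3$ of the body.

The prolongation of such a box lies in the halo of its body, so it misses the boxes of all other bodies. It misses the other boxes of its own body because they have the same interval. Finally, (ii) follows from $\lambda=\frac19(1-1/k-\eta)^M$ and the value of $\delta$. \qed
\end{proof}

\begin{proof}[of \Cref{thm:main}]
Let $T=e^\ell$. Take the boxes of \Cref{lem:nikodym}, with $k$ and $M$ to be chosen. Write points of $(0,1)^d$ as $(x,y,z)$ with $z\in\R^p$. We use the family twice, the second time inside each box of the first. For boxes $P,P'$ put
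\[
\zeta=\frac{z-a_P(x)}\delta,\qquad\zeta'=\frac{\zeta-a_{P'}(y)}\delta .
\]
Set $\sigma=+1$ if $(x,z)$ lies in no box. Set $\sigma=-1$ if $(x,z)\in P$ and $(y,\zeta)$ lies in no box. The remaining points form the disjoint \emph{blocks}
\[
\{x\in I_P,\ y\in I_{P'},\ \zeta'\in(0,1)^p\}.
\]
Each is a parallelepiped of volume $(\lambda\delta^p)^2$. Their total volume $\theta$ is the square of the total volume of the boxes, so $\theta\geqslant c\exp(-CMk^{-s})$.

There are at most $k^{CM}$ boxes. So the hyperplanes bounding all the above regions cut the cube into polytopes that can be triangulated with at most $k^{C_1M}$ simplices, where $C_1=C_1(d)\geqslant1$. Enlarge $C_1$ so that also $(\lambda\delta^p)^2\geqslant k^{-C_1M}$. Let $k$ be the largest integer with $8C_1k\log k\leqslant1/\alpha$, and let $M=\lfloor\ell/(2C_1\log k)\rfloor$. If $\alpha_0$ is small, then $k\geqslant k_0$. Since $\alpha\ell\geqslant1$,
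\[
M\geqslant2k\alpha\ell,\qquad k^{C_1M}\leqslant\sqrt T .
\]

Slice every block into $\lceil T(\lambda\delta^p)^2\rceil$ equal open layers according to the first coordinate of $\zeta'$. These layers are our cells, and their volume lies in $[1/(2T),1/T]$. Give them arbitrary signs, and put $\sigma=+1$ on the null set between them.

By \Cref{eq:simplex}, the complement of the blocks costs at most $CT^{-1/2}\log^dT$. Now consider one cell, and work in the affine coordinates $(x,y,\zeta')$.
\begin{itemize}
\item If its sign is $+1$, extend it by letting $x$ range over $(0,1)$. At each added point, $(x,z)$ lies in the prolongation of $P$ but not in $P$. So it lies in no box, and $\sigma=+1$.
\item If its sign is $-1$, let $y$ range over $(0,1)$ instead. At each added point, $(y,\zeta)$ lies in the prolongation of $P'$ but not in $P'$. In particular $\zeta\in(0,1)^p$, so $(x,z)\in P$, and $\sigma=-1$.
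\end{itemize}
In both cases $\sigma$ is constant on a parallelepiped of volume at least $1/(2T\lambda)$, and the cell lies in its middle third in the extended direction. Hence $Tv_\sigma\geqslant c\lambda^{-1}u_1\cdots u_{d-1}$ on the cell, where the $u_i$ are the relative distances to the other pairs of faces. By \Cref{eq:box}, the cell costs at most $C\sqrt\lambda$ times its volume.

So for every choice of signs the pattern costs at most
\[
Ce^{-M/(2k)}+CT^{-1/2}\log^dT\leqslant Ce^{-\alpha\ell}.
\]
Moreover, $k\log k\geqslant c/\alpha$ and $k\leqslant1/\alpha$ give
\[
Mk^{-s}\leqslant\ell\,\frac{\log^{s-1}k}{(k\log k)^s}\leqslant C\ell\,\alpha^s\log^{s-1}(1/\alpha).
\]
\Cref{lem:assouad} completes the proof. \qed
\end{proof}

\subsection{The price of unrestricted bandwidth matrices}

\begin{theorem}[Ratio of actual to ideal risk]\label{thm:price}
In dimension three,
\[
cL^{-3}\,n^{1/3}\leqslant\Lambda_3(n)\leqslant CL^5\,n^{1/3}.
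\]
In dimension $d\geqslant4$,
\[
cL^{-d}\,n^{\frac12-\frac1{2d-2}}\leqslant\Lambda_d(n)\leqslant CL^3\,n^{\frac12-\frac1{4d+2}}.
\]
The lower bounds hold already on densities with ideal risk $O(L^d/n)$.
\end{theorem}

We may assume throughout that $n$ is large.

\begin{proof}[of the lower bounds]
Both examples are thin sheets with holes. Let $Y$ be the open interval of length $1/(2N)$ centered at $\frac12$. Let $A\subset(0,1)^{d-1}$ satisfy two conditions:
\begin{enumerate}[(i)]
\item its complement in $(0,1)^{d-1}$ is the union of $O(N)$ open simplices and a null set;
\item $\int_A\min\{1,1/(tv_A)\}\leqslant Ct^{-1}\log^{d-1}(2+t)$ for all $t>0$.
\end{enumerate}
Put $\sigma=+1$ on $A\times Y$ and $\sigma=-1$ elsewhere. We claim that $\sigma$ costs $O(T^{-1}\log^dT)$. For the two slabs $y\notin\overline Y$ this is \Cref{eq:simplex}. On $A\times Y$ we have $v_\sigma\geqslant v_A\cdot\dist(y,\partial Y)$; apply (ii), or the trivial bound $1$, and integrate in $y$. For a simplex $S$ from (i), $\sigma=-1$ on all of $S\times(0,1)$. So $v_\sigma\geqslant v_S/4$ on $S\times Y$, and this set costs $O(N^{-1}T^{-1}\log^{d-1}T)$. The claim follows.

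We will let $A$ vary so that there are $\asymp N$ cells, each of volume $\asymp1/n$. Then \Cref{lem:assouad}, with a suitable $T\asymp n$, gives $\mathcal M_{n,\infty}(CL^d/n)\geqslant cN/n$, and hence $\Lambda_d(n)\geqslant cN/L^d$.

\emph{The case $d=3$.} Let $N\asymp n^{1/3}$. Obtain $A$ by deleting from the square any subfamily of the rectangles $\overline Y\times[\frac{i-1}N,\frac iN]$, $i=1,\ldots,N$. The cells are the interiors of these rectangles times $Y$, and have volume $1/(4N^3)$. Condition (i) is clear. For (ii), the two sides of the square are covered by \Cref{eq:simplex}. A rectangle that is not deleted extends across the square inside $A$, so $v_A(x,z)\geqslant\frac14\dist(z,N^{-1}\mathbb Z)$ on it. Each such rectangle therefore contributes $O(N^{-1}t^{-1}\log(2+t))$.

\emph{The case $d\geqslant4$.} We use one convex hole and perturb its facets, as in Dudley's entropy bound~\cite{Du}. Let $p=d-2$, let $q\asymp n^{1/(2p+2)}$ be even, and let $N=q^p$. Divide $[0,1]^p$ into cubes of side $1/q$ with centers $u_j$, $j\in\{1,\ldots,q\}^p$. With $\beta=1/(32p)$, consider the affine functions
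\[
a_j(u)=\tfrac12+\beta\big(|u|^2-|u-u_j|^2\big).
\]
Their maximum equals $a_j$ on the $j$-th cube. Among the $j$ with all coordinates even, choose any subset and raise those $a_j$ by $\beta/(2q^2)$. Let $\psi$ be the new maximum, so that $0.4<\psi<0.6$. Put $A=\{(u,z)\in(0,1)^{p+1}:z<\psi(u)\}$.

Comparison with the neighboring centers shows that a raised $a_j$ exceeds the old maximum only where $\|u-u_j\|_\infty<3/(4q)$. These regions are disjoint, and each raise adds to $A$ a set of volume $\asymp q^{-p-2}$. Multiplying these sets by $Y$ gives $(q/2)^p$ cells of volume $\asymp q^{-2p-2}\asymp1/n$. On each grid cube $\psi$ is a maximum of $O(1)$ affine functions, which gives (i).

For (ii), the part $z<\frac14$ is a box. For $\frac14\leqslant z<\psi(u)$, take the parallelepiped centered at $(u,z)$ with horizontal half-widths $\min\{u_l,1-u_l\}$, vertical half-width $(\psi(u)-z)/2$, and the slope of a function attaining the maximum at $u$. It lies below that function and above $z=0$, hence in $A$. Thus $v_A\geqslant c(\psi(u)-z)\prod_l\min\{u_l,1-u_l\}$, and \Cref{eq:box} applies. Finally, $N\asymp n^{1/2-1/(2d-2)}$. \qed
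\end{proof}

Both upper bounds use the following standard form of penalized selection (see~\cite{BBM}). All estimators are set to zero outside $Q$.

\begin{lemma}[Selection]\label{lem:select}
Consider a finite family of Borel functions $g:Q\to[0,2]$, with weights $\pi(g)\geqslant1$ such that $\sum_ge^{-\pi(g)}\leqslant1$. There is an estimator $\hat g$ such that, for all $f\in\mathcal F$,
\[
\E\|\hat g-f\|_2^2\leqslant C\min_g\big\{\|g-f\|_2^2+\pi(g)/n\big\}.
\]
\end{lemma}
\begin{proof}
Let $P_n$ be the empirical measure and $P$ the true one. By Bernstein's inequality, with probability at least $1-2e^{-t}$ all $g$ satisfy
\[
2|(P_n-P)(g-f)|\leqslant\tfrac12\|g-f\|_2^2+C'(\pi(g)+t)/n.
\]
Let $\hat g$ minimize $\|g\|_2^2-2P_ng+C'\pi(g)/n$. On this event, $\frac12\|\hat g-f\|_2^2\leqslant\frac32\|g-f\|_2^2+2C'(\pi(g)+t)/n$ for every $g$. Integrate in $t$. \qed
\end{proof}

\begin{remark}[Rotations are essential in \Cref{thm:main}]
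Let $R\leqslant1$ be the ideal risk with diagonal $h$ only. Outside a set of volume $\sqrt R$, each point of $Q$ lies in a dyadic box of volume at least $c/(n\sqrt R)$ on which $\osc^2\leqslant\sqrt R$. There are $O(L^dn\sqrt R)$ dyadic boxes of such volume in $Q$. Listing the useful ones with rounded values, \Cref{lem:select} gives risk $O(L^{d+1}\sqrt R)$. So for $\kappa=\infty$ neither part of \Cref{cor:incons} holds for the diagonal oracle.
\end{remark}

In dimension three we replace ellipsoids with plates, which are thin in one direction only. Write $\x=(u,z)\in\R^{d-1}\times\R$. For a half-open dyadic cube $J\subset\R^{d-1}$ of side at most $1$, let $J^*$ be the closed concentric cube with three times the side. A \emph{plate at $\x$} is a set
\[
\{(u',z'):\ u'\in J^*,\ |z'-a(u')|\leqslant\delta\},
\]
where $u\in J$, $0<\delta\leqslant1$, and $a$ is affine with $a(u)=z$ and $\osc(a;J^*)\leqslant2$. Its \emph{size} is $\vol(J)\delta$. If an affine function $\varphi$ has no zero in $J^*$, then
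\begin{align}\label{eq:harnack}
|\varphi(u)|\leqslant2|\varphi(u')|\qquad\text{for all }u,u'\in J,
\end{align}
because $\varphi(u)+\varphi(2u'-u)=2\varphi(u')$. Below, $\Omega$ is a ball about the origin of large radius depending only on $d$.

\begin{lemma}[Plates admit a short description]\label{lem:plates}
Let $d\geqslant2$, let $f:\R^d\to[0,2]$, and let $\rho:\R^d\to[1/n,2]$ be Borel. Suppose that every $\x$ with $\rho(\x)\leqslant1$ has a plate $(J_\x,a_\x,\delta_\x)$ of size $1/(n\rho(\x))$ on which $f$ oscillates by at most $\sqrt{\rho(\x)}$. Let $0<\varepsilon\leqslant1$ and $G=\{\rho\leqslant\varepsilon^2\}$.

Then there is a list of at most $CL^2n\int_\Omega\rho$ parallelepipeds in $\Omega$, each labeled with a number in $[0,2]$, with the following property. Every $\x\in G$ with $|\x|\leqslant\sqrt d$ lies in one of them, and the first one containing $\x$ has its label within $CL\varepsilon$ of $f(\x)$.
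\end{lemma}
\begin{proof}
Let $\mathcal A_J$ be the set of affine $a$ with $\osc(a;J^*)\leqslant2$ such that $f$ oscillates by at most $\varepsilon$ on the graph of $a$ over $J^*$. These sets decrease as $J$ grows. Every plate has $\vol(J_\x)\geqslant1/n$ and $\delta_\x\geqslant1/n$, so only $O(L)$ dyadic scales occur.

\emph{Step 1: friendly and foreign planes.} Fix $\x=(u,z)\in G$ with $|\x|\leqslant\sqrt d$. Let $J_\x=J_0\subset J_1\subset\cdots$ be the successive dyadic ancestors of side at most $1$. At stage $j$, call $a\in\mathcal A_{J_j}$
\begin{align*}
&\text{\emph{friendly} if }\ |f(u,a(u))-f(\x)|\leqslant4j\varepsilon,\\
&\text{\emph{foreign} if }\ |f(u,a(u))-f(\x)|>4(j+1)\varepsilon .
\end{align*}
A set on which $f$ oscillates by at most $\varepsilon$ cannot meet both a friendly and a foreign graph over $J_j^*$. In particular, such graphs are disjoint. Put
\[
D_j=\min\big\{1,\ \inf\{|b(u)-z|:\ b\text{ foreign at stage }j\}\big\}.
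\]
Then $\delta_\x\leqslant D_0\leqslant D_1\leqslant\cdots$. At each stage that we reach, we will hold a friendly $a$ with $|a(u)-z|\leqslant D_j/20$. At stage $0$ this is $a_\x$.

Write $J=J_j$ and $D=D_j$. We claim the following.
\begin{enumerate}[(A)]
\item If $a'\in\mathcal A_J$ is within $D$ of $a$ at some point of $J$, then $|a'-a|\leqslant20D$ on $J$.
\item If $\y=(u',z')\in G$, $u'\in J$ and $|z'-a(u')|\leqslant D$, then $\delta_\y\leqslant7D$.
\end{enumerate}
Both are immediate if $D=1$. Otherwise choose a foreign $b$ with $|b(u)-z|\leqslant2D$. By \Cref{eq:harnack}, $|b-a|\leqslant6D$ on $J$. The graph of $a'$ misses that of $a$ or that of $b$. So \Cref{eq:harnack} gives $|a'-a|\leqslant2D$ or $|a'-b|\leqslant14D$ on $J$, which proves (A). If $\delta_\y>7D$, then the plate of $\y$ meets both graphs. This proves (B).

\emph{Step 2: stopping.} Let $\xi=1/(20+800d)$. Let $X$ be the set of $(u',z')$ with
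\[
u'\in J,\qquad\|u'-u\|_\infty\leqslant\xi\,\mathrm{side}(J),\qquad|z'-a(u')-z+a(u)|\leqslant\xi D .
\]
Then $X\subset\Omega$, $\vol(X)\geqslant c\vol(J)D$, and $|z'-a(u')|\leqslant D/10$ on $X$.

Suppose that $X$ contains a point $\y\in G$ with $J_\y\supsetneq J$. Then $a_\y\in\mathcal A_{J_{j+1}}$. By (A), the partial derivatives of $a_\y-a$ are at most $40D/\mathrm{side}(J)$ in absolute value. Hence
\[
|a_\y(u)-z|\leqslant(1+40d)\xi D=D/20 .
\]
So $a_\y$ is not foreign at stage $j$, and is therefore friendly at stage $j+1$. We move to that stage holding $a_\y$.

If there is no such $\y$, we stop. This happens at the latest when $\mathrm{side}(J)=1$. At that point $n\rho(\y)\geqslant1/(7\vol(J)D)$ for every $\y\in X$. For $\y\in G$ this follows from $J_\y\subset J$ and (B). For $\y\notin G$ it follows from $\rho(\y)>\rho(\x)$, $J_\x\subset J$ and $\delta_\x\leqslant D$. Therefore
\begin{align}\label{eq:heavy}
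n\int_X\rho\geqslant c .
\end{align}
Denote the objects at the stopping stage by $J^\x,D^\x,a^\x,X^\x$.

\emph{Step 3: the list.} Group the points $\x$ by the cube $J=J^\x$ and the dyadic number $\Delta$ with $\Delta/2<D^\x\leqslant\Delta$. In each group select a maximal set of points $\y$ whose functions $a^\y$ are more than $\Delta/20$ apart in the supremum norm on $J$. For each selected $\y$, give the label $f(\y)$ to
\[
W^\y=\{(u',z'):\ u'\in J,\ |z'-a^\y(u')|\leqslant D^\y/5\}.
\]
By maximality these sets cover the group, since $\Delta/20+\Delta/20\leqslant D^\y/5$.

If $X^\y$ and $X^{\y'}$ meet within a group, then (A) gives $|a^\y-a^{\y'}|\leqslant20\Delta$ on $J$. Affine functions form a space of dimension $d$, so the selected sets $X^\y$ have bounded overlap. By \Cref{eq:heavy}, the group has at most $Cn\int_{\Omega\cap(J\times\R)}\rho$ selected points. Summing over $J$ and $\Delta$ gives the stated count. We order the list by increasing side of $J$.

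\emph{Step 4: the labels are correct.} Let $W^\y$ be the first set containing $\x=(u,z)$. Put $J=J^\y$ and $b=a^\y$. Then $J\subset J^\x$. Let $t_*=O(L\varepsilon)$ bound all thresholds $4(j+1)\varepsilon$ of Step 1, and suppose that $|f(\x)-f(\y)|>2t_*+2\varepsilon$. On the graph of $b$ over $J^*$, the values of $f$ are within $t_*+\varepsilon$ of $f(\y)$.

If $J\subset J_\x$, let $a=a_\x$. Otherwise $J$ is the cube of a stage reached by $\x$, and $b$ is foreign for $\x$ at that stage; let $a$ be the friendly function held there. In both cases $a\in\mathcal A_J$, the values of $f$ on its graph are within $t_*+\varepsilon$ of $f(\x)$, and
\[
|a(u)-z|\leqslant|b(u)-z|\leqslant D^\y/5 .
\]
So the graphs of $a$ and $b$ are disjoint over $J^*$, and $a$ is foreign for $\y$ at its stopping stage. By \Cref{eq:harnack}, $|a-b|\leqslant\frac45D^\y$ on $J$. Thus the graph of $a$ passes within vertical distance $\frac45D^\y+\frac1{20}D^\y<D^\y$ of $\y$. This contradicts the definition of $D^\y$. \qed
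\end{proof}

\begin{proof}[of the upper bound for $d=3$]
\emph{An estimator for plates.} Suppose that $f\in\mathcal F$ and $\rho$ satisfy the hypotheses of \Cref{lem:plates} in some rotated coordinates. Apply the lemma for each dyadic $\varepsilon\in[n^{-1/2},1]$. Let $g_\varepsilon(\x)$ be the label of the first set containing $\x$, or $0$ if there is none. Start from $g=0$ and run through $\varepsilon$ in increasing order. Each time, replace $g(\x)$ with the nearest point of
\[
[g_\varepsilon(\x)-CL\varepsilon,\ g_\varepsilon(\x)+CL\varepsilon]\cap[0,2].
\]
From the first $\varepsilon\geqslant\sqrt{\rho(\x)}$ on, all these intervals contain $f(\x)$. Hence $|g-f|\leqslant CL\sqrt\rho$ on $Q$; where $\rho>1$ this is trivial.

The lists have total length $N\leqslant CL^3n\int_\Omega\rho\leqslant Cn^2$. Round all labels, and one vertex and the edge vectors of each parallelepiped, to multiples of $n^{-4}$ in the original coordinates. This changes $g$ by $O(1/n)$ outside a set of volume $O(1/n)$. The functions obtainable in this way form a finite family that depends neither on $f$ nor on the rotation, and it admits the weights $\pi=CL(N+L)$. So \Cref{lem:select} gives a single estimator with
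\begin{align}\label{eq:platerisk}
\E\|\hat f-f\|_2^2\leqslant CL^4\int_\Omega\rho .
\end{align}

\emph{Plates inside ellipsoids.} Choose $h=h(\x)$ measurably with $\osc(f;\x+hB)^2+1/(n|h|)\leqslant2r(\x)$. Fix a unit vector $e$ as the vertical direction. The horizontal projection of $hB$ is an ellipse with semi-axes $1\geqslant p_1\geqslant p_2$. Let $\|\cdot\|_*$ be the norm with this unit ball. Completing the square gives
\[
hB=\{(u,z):\ \|u\|_*^2+(z-l(u))^2/w^2<1\},\qquad|h|=p_1p_2w,
\]
with $l$ linear and $w\leqslant1$. Take a dyadic square of side in $(p_2/16,p_2/8]$, the slope of $l$, and $\delta=w/2$. This gives a plate at $\x$ inside $\x+hB$, of size at least $cp_2|h|$. After thinning the plates, the hypotheses of \Cref{lem:plates} hold with $\rho=\min\{2,Cr/p_2\}$.

Let $\nu$ be the direction of a shortest axis of $hB$. The shortest semi-axis is at least $|h|$, and the other two are at least $|h|^{1/2}$. Therefore
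\[
p_2\geqslant\max\{|h|,\ |h|^{1/2}|e\cdot\nu|\}.
\]
If $e$ is uniform on the sphere, then $|e\cdot\nu|$ is uniform on $[0,1]$. Since $|h|\geqslant1/(2nr)$, we get $\E_e[1/p_2]\leqslant CL\sqrt{nr}$, and so
\[
\E_e\,\rho\leqslant\min\{2,\ CL\,n^{1/2}r^{3/2}\}\leqslant CL^{2/3}n^{1/3}r .
\]
Also $\int_\Omega r\leqslant CR_{n,\infty}(f)$. Hence some $e$ gives $\int_\Omega\rho\leqslant CLn^{1/3}R_{n,\infty}(f)$, and \Cref{eq:platerisk} finishes the proof. \qed
\end{proof}

\begin{remark}[The restriction $d\geqslant3$]
An ellipse contains a plate of comparable area. So for $d=2$, \Cref{eq:platerisk} holds with $\rho\leqslant Cr$, and \Cref{cor:incons}(b) does not extend to the plane.
\end{remark}

For general $d$ we compare two windows on their intersection, in the manner of~\cite{LMS}. This comparison is weak when the two ellipsoids are transversal. We handle that case with a short list of reference ellipsoids, chosen as a barycentric spanner~\cite{AK}.

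\begin{proof}[of the upper bound for $d\geqslant4$]
Put $\eta=n^{-1/(2d+1)}$.

\emph{Discretization.} For $\x\in Q$, shrink a near-optimal bandwidth to obtain $h_\x$ with $|h_\x|=1/(2nr(\x))$ and $\osc(f;\x+h_\x B)^2\leqslant2r(\x)$. Then $\|h_\x^{-1}\|\leqslant10n$. Rounding the entries of $h_\x/4$ to multiples of $c/n$ gives a centered ellipsoid $E_\x$ with
\[
\tfrac18h_\x B\subset E_\x\subset\tfrac12h_\x B .
\]
It belongs to a fixed family $\mathcal E$ of at most $n^C$ ellipsoids contained in $B$. For $E=gB$ write $\varepsilon(E)=(n|g|)^{-1/2}$. Then
\[
\osc(f;\x+h_\x B)\leqslant\varepsilon(E_\x)\leqslant C\sqrt{r(\x)} .
\]

\emph{Anchors.} For each dyadic $\tau\in[1/n,1]$, sort the points $\y\in Q$ into classes by three data: the grid cube of side $c_1\eta$ containing $\y$, the dyadic size of $\varepsilon(E_\y)$, and the residue of $\lfloor f(\y)/\tau\rfloor$ modulo $10$. Here $c_1$ is a small constant. There are $O(L^2\eta^{-d})$ classes in all.

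Comparing support functions gives
\[
\vol(gB+g'B)^2\asymp\det(gg^\top+g'g'^\top).
\]
For fixed $g$, the right side is a polynomial in $g'$ from a space of dimension $O(1)$. Among the finitely many polynomials arising from the $E_\y$ of one class, choose a basis of their span with maximal determinant. By Cramer's rule, the others are combinations of this basis with coefficients in $[-1,1]$. So each class has $O(1)$ representatives with the following property: for every $\x$ in the class and every $F\in\mathcal E$, some representative $\y$ satisfies
\begin{align}\label{eq:spanner}
\vol(E_\y+F)\geqslant c\vol(E_\x+F).
\end{align}
For each representative form the \emph{anchor} $(\y',E_\y,b)$. Here $\y'$ is $\y$ rounded to a grid of mesh $c/n$, and $b$ is $f(\y)$ rounded to a multiple of $1/n$. Then $\y'+E_\y\subset\y+h_\y B$, so $|f-b|\leqslant2\varepsilon(E_\y)$ on $\y'+E_\y$. The list of anchors is one of at most $\exp(CL^3\eta^{-d})$ possible lists.

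\emph{The estimator for a given list.} Use the first half of the sample. For a set $S$, let $\hat m(S)$ be the fraction of these observations in $\x+S$, divided by $\vol(S)$. Put $U(S)=L/(n\vol(S))$. Call a pair $(F,t)$, with $F\in\mathcal E$ and $t\in[0,2]\cap n^{-1}\mathbb Z$, \emph{admissible} at $\x$ if
\begin{enumerate}[(i)]
\item $|\hat m(S)-t|\leqslant C_2\big(\sqrt{U(S)}+U(S)\big)$ for all $S=E\cap F$ with $E\in\mathcal E$;
\item $|t-b|\leqslant2\varepsilon(E)+2\varepsilon(F)$ for each anchor $(\y',E,b)$ such that $\y'+E$ meets $\x+F$.
\end{enumerate}
Output the value $t$ of an admissible pair with the largest $\vol(F)$, breaking ties in a fixed order. Output $0$ if there is none.

\emph{The error for the true list.} Let $t_\x$ be $f(\x)$ rounded to a multiple of $1/n$. The pair $(E_\x,t_\x)$ satisfies (ii). If $C_2$ is large, Bernstein's inequality and a union bound show that it satisfies (i) with probability at least $1-1/n$. On this event the selected pair $(F,t)$ has $\vol(F)\geqslant\vol(E_\x)$. There are two cases.

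Suppose first that $\vol(E_\x+F)\leqslant\eta$. The convolution of the indicators of two symmetric convex sets is largest at the origin~\cite{An}. Hence
\[
\vol(E_\x\cap F)\vol(E_\x+F)\geqslant\vol(E_\x)\vol(F),
\]
and so $U=U(E_\x\cap F)\leqslant CLn\eta\,r(\x)^2$. Condition (i) for both pairs gives
\[
(t-t_\x)^2\leqslant\min\{4,\ C(U+U^2)\}\leqslant C\sqrt U\leqslant C\sqrt{Ln\eta}\;r(\x).
\]

Suppose now that $\vol(E_\x+F)>\eta$. We claim that $|t-f(\x)|\leqslant21\varepsilon(E_\x)$. If not, choose a dyadic $\tau$ with $3\tau\leqslant|t-f(\x)|<6\tau$. Then $2\tau>7\varepsilon(E_\x)$ and $\tau\in[1/n,1]$. In the class of $\x$ for this $\tau$, take a representative $\y$ as in \Cref{eq:spanner}. The symmetric convex set $E_\y+F\subset2B$ has volume at least $c\eta$, so it contains a centered ball of radius $c'\eta$. For small $c_1$ it therefore contains $\x-\y'$, which means that $\y'+E_\y$ meets $\x+F$. By (ii),
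\[
|t-f(\y)|\leqslant2\varepsilon(E_\y)+2\varepsilon(F)+1/n\leqslant7\varepsilon(E_\x)<2\tau .
\]
But $f(\y)-f(\x)$ is within $\tau$ of a multiple of $10\tau$, which forces $|t-f(\y)|\geqslant2\tau$. This proves the claim.

Thus the estimator for the true list has risk at most $C\sqrt{Ln\eta}\,R_{n,\infty}(f)$. Finally, select among all possible lists by applying \Cref{lem:select} to the second half of the sample. Since $R_{n,\infty}(f)\geqslant1/n$, the resulting risk is at most
\[
C\big(\sqrt{Ln\eta}+L^3\eta^{-d}\big)R_{n,\infty}(f)\leqslant CL^3n^{\frac d{2d+1}}R_{n,\infty}(f),
\]
and $\frac d{2d+1}=\frac12-\frac1{4d+2}$. \qed
\end{proof}

\end{document}
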